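\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newcommand{\sd}{\mathbin{\vartriangle}}
\newcommand{\face}{\check{\Phi}}
\newcommand{\comp}[1]{\overline{#1}}
\newcommand{\bchi}{\boldsymbol{\chi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{A Short Proof of the Characterization of\\ Symmetric Differences Preserving Submodularity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The \emph{symmetric difference transformation} of a set function $f\colon 2^V\to\mathbb{R}$ by $S\subseteq V$ is the function $X\mapsto f(X\sd S)$. Nakashima, Yamauchi, Kijima and Yamashita proved that, for submodular $f$, it is submodular exactly when $S$ is a union of connected components of the inequality graph of $f$. They follow each 2-face of the hypercube through the transformation and then apply the local criterion for submodularity. This paper gives a short, self-contained proof that takes neither step and has no case analysis. A single submodular inequality of the transformed function forces $f(S)+f(V\setminus S)=f(V)+f(\emptyset)$, and one telescoping sum does the rest. The same proof shows that four oracle calls decide whether a given $S$ preserves submodularity, and that the canonical sets of a transformed function $g$ are the minimizers of $g(X)+g(V\setminus X)$.
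\end{abstract}

\section{Introduction}

\subsection{Submodular functions and SD-transformations}

\paragraph{Submodular functions.}
Let $V$ be a finite set, and write $\comp{X}=V\setminus X$. For $f\colon 2^V\to\mathbb{R}$ and $X,Y\subseteq V$, put
\[
 \Phi_f(X,Y)=f(X)+f(Y)-f(X\cup Y)-f(X\cap Y).
\]
We call $f$ \emph{submodular} if $\Phi_f$ is nonnegative, and \emph{strictly submodular} if moreover $\Phi_f$ is positive on all incomparable pairs. No monotonicity or normalization is assumed. Our notation follows \cite{NYKY}.

\paragraph{SD-transformations.}
For $S\subseteq V$, let $\sigma_S(X)=X\sd S=(S\setminus X)\cup(X\setminus S)$. The function $f\circ\sigma_S$ is the \emph{SD-transformation} of $f$ by $S$. This operation can destroy submodularity. For example, $f(X)=\min\{|X|,1\}$ is submodular on $V=\{1,2\}$, but $g=f\circ\sigma_{\{1\}}$ has $\Phi_g(\{1\},\{2\})=-1$.

\subsection{Contribution}

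The main theorem of Nakashima, Yamauchi, Kijima and Yamashita \cite[Theorems 3.3 and 3.7]{NYKY} determines, for every submodular $f$, the sets $S$ for which $f\circ\sigma_S$ is submodular. It is stated both with a Boolean system and with a graph. We give a simpler proof of both forms, starting from the definition of submodularity (Theorem~\ref{thm:main}).

The idea is to pass through the equation
\begin{equation}\label{eq:four}
 f(S)+f(\comp{S})=f(V)+f(\emptyset).
\end{equation}
It is necessary because $\sigma_S$ exchanges the pairs $\{S,\comp{S}\}$ and $\{\emptyset,V\}$. It is sufficient because it splits $f$ into a function on $S$ and a function on $\comp{S}$, where $\sigma_S$ is complementation and the identity, respectively.

Equation \eqref{eq:four} also occurs in \cite[Proposition B.1]{NYKY}. There it plays no part in the proof of the main theorem, and is related to the graph afterwards by a separate argument. Thus the equivalences in Theorem~\ref{thm:main} follow from \cite{NYKY}. Our contribution is the proof, in which one cycle of three short implications replaces both arguments. Section~\ref{sec:compare} gives a precise comparison.

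\subsection{Related works}

\paragraph{Symmetric differences.}
Gillenwater et al.~\cite{GILKB} noted that SD-transformations need not preserve submodularity. We know of no proof of the characterization other than the one in \cite{NYKY}. There is a parallel result for a matroid with rank function $r$: the symmetric differences of its bases with $S$ form the bases of a matroid exactly when $r(S)+r(\comp{S})=r(V)$. This is a special case of a theorem of Chun, Moffatt, Noble and Rueckriemen; see \cite[Theorem 2.2]{CHMMN}.

\paragraph{Telescoping and separators.}
Our tools are classical. The telescoping sum of Lemma~\ref{lem:key} underlies the usual proof that submodularity can be checked locally (see \cite{Topkis,Schrijver}). For entropy functions it is the chain rule for mutual information. That \eqref{eq:four} splits a submodular function is a basic fact about separators \cite{BCT,Fujishige}, and it is also well known that complementation preserves submodularity. These references are for credit only, since everything we use is proved below.

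\subsection{Organization}

Section~\ref{sec:prelim} gives the definitions needed to state the theorem. Section~\ref{sec:main} contains the whole proof. Section~\ref{sec:canonical} treats canonical sets, and Section~\ref{sec:concl} concludes.

\section{Preliminary: the Boolean system and the inequality graph}\label{sec:prelim}

A \emph{2-face} is a pair $p=(X,\{u,v\})$, where $X\subseteq V$ and $u,v$ are distinct elements of $\comp{X}$. Its \emph{slack} is
\[
 \face_f(p)=f(X\cup\{u\})+f(X\cup\{v\})-f(X\cup\{u,v\})-f(X).
\]
This equals $\Phi_f(X\cup\{u\},X\cup\{v\})$, so it is nonnegative when $f$ is submodular. We say that $p$ \emph{crosses} $S$ if exactly one of $u,v$ lies in $S$.

Let $\bchi_S\in\{0,1\}^V$ be the characteristic vector of $S$. The following two objects were introduced in \cite{NYKY}.
\begin{itemize}
\item The matrix $M_f$ has a row for each 2-face $p=(X,\{u,v\})$. The row is $\bchi_{\{u,v\}}^{\top}$ if $\face_f(p)\ne0$, and is zero otherwise.
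\item The \emph{inequality graph} $G_f$ has vertex set $V$. A pair $\{u,v\}$ is an edge if some 2-face $(X,\{u,v\})$ has nonzero slack.
\end{itemize}
By these definitions, the statements ``$M_f\bchi_S\equiv\mathbf{0}\pmod 2$'' and ``no edge of $G_f$ joins $S$ to $\comp{S}$'' both mean that
\begin{equation}\label{eq:cross}
 \face_f(p)=0\quad\text{for every 2-face $p$ that crosses $S$.}
\end{equation}

\section{SD-transformations that remain submodular}\label{sec:main}

\subsection{Key lemma}

\begin{lemma}\label{lem:key}
Let $A=\{u_1,\dots,u_k\}$ and $B=\{v_1,\dots,v_l\}$ be disjoint subsets of $V$, each listed in any order, and put $X_{i,j}=\{u_1,\dots,u_i\}\cup\{v_1,\dots,v_j\}$. Then every $f\colon2^V\to\mathbb{R}$ satisfies
\begin{equation}\label{eq:key}
 \Phi_f(A,B)=\sum_{j=1}^{l}\sum_{i=1}^{k}\face_f(X_{i-1,j-1},\{u_i,v_j\}).
\end{equation}
\end{lemma}

\begin{proof}
The $(i,j)$ term is $[f(X_{i,j-1})-f(X_{i-1,j-1})]-[f(X_{i,j})-f(X_{i-1,j})]$. Telescoping in $i$ and then in $j$ leaves $[f(A)-f(\emptyset)]-[f(A\cup B)-f(B)]$.
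\end{proof}

\subsection{The characterization}

\begin{theorem}\label{thm:main}
Let $f\colon2^V\to\mathbb{R}$ be submodular, and let $S\subseteq V$. The following are equivalent.
\begin{itemize}
\item[\rm(a)] $g=f\circ\sigma_S$ is submodular.
\item[\rm(b)] $\Phi_f(S,\comp{S})=0$.
\item[\rm(c)] Condition \eqref{eq:cross} holds; that is, $M_f\bchi_S\equiv\mathbf{0}\pmod2$; that is, $S$ is a union of connected components of $G_f$.
\end{itemize}
\end{theorem}

\begin{proof}
(a)$\Rightarrow$(b). Since $g$ and $f$ are both submodular,
\[
 0\le\Phi_g(S,\comp{S})=f(\emptyset)+f(V)-f(\comp{S})-f(S)=-\Phi_f(S,\comp{S})\le0 .
\]

(b)$\Rightarrow$(c). Let $p=(X,\{u,v\})$ be a 2-face with $u\in S$ and $v\in\comp{S}$. List $A=S$ starting with the elements of $X\cap S$ and then $u$. List $B=\comp{S}$ starting with the elements of $X\setminus S$ and then $v$. Now \eqref{eq:key} writes $0$ as a sum of nonnegative terms, one of which is $\face_f(p)$. Hence $\face_f(p)=0$.

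(c)$\Rightarrow$(a). For any $X\subseteq V$, take $A=S\setminus X$ and $B=X\setminus S$, so that $A\cup B=X\sd S$. Every 2-face in \eqref{eq:key} crosses $S$, so $\Phi_f(A,B)=0$. In other words,
\[
 g(X)=f(S\setminus X)+f(X\setminus S)-f(\emptyset).
\]
The map $X\mapsto S\setminus X$ interchanges unions and intersections, and $X\mapsto X\setminus S$ preserves them. Therefore, for all $X,Y\subseteq V$,
\[
 \Phi_g(X,Y)=\Phi_f(S\setminus X,\,S\setminus Y)+\Phi_f(X\setminus S,\,Y\setminus S)\ge0. \qedhere
\]
\end{proof}

The equivalence of (a) and (c) is the full content of Theorems 3.3 and 3.7 of \cite{NYKY}.

\subsection{Remarks on Theorem~\ref{thm:main}}

\subsubsection{Comparison with the original proof}\label{sec:compare}

The proof of (a)$\Leftrightarrow$(c) in \cite{NYKY} has four stages, with the following numbering there.
\begin{enumerate}
\item It constructs the bijection that $\sigma_S$ induces on 2-faces (Proposition 2.2, in three cases, and Corollary 2.3).
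\item It finds the sign of each transformed slack (Lemma 3.1, in three cases, and Lemma 3.2).
\item It turns these signs into parity conditions (Lemma 3.4, in two cases).
\item It recovers submodularity from the slacks by a quoted theorem, the local criterion (Theorem 2.1).
\end{enumerate}
The proof above never considers a slack of $g$, so these stages are absent. Necessity uses one inequality for $g$, and sufficiency verifies the definition directly. The only auxiliary fact is the two-line Lemma~\ref{lem:key}, a computation that the original proof also relies on, inside the quoted theorem.

In addition, the equivalence (b)$\Leftrightarrow$(c) needs no further work. In \cite[Appendix B]{NYKY} it takes a splitting theorem and a separate induction.

\subsubsection{Testing a given set}

Theorem 3.14 of \cite{NYKY} decides (a) in polynomial time by computing the inseparable decomposition of $f$. Condition (b) makes the decomposition unnecessary.

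\begin{corollary}
Given $S\subseteq V$ and a value oracle for a submodular function $f$, four oracle calls decide whether $f\circ\sigma_S$ is submodular.
\end{corollary}

\section{Canonical sets}\label{sec:canonical}

A set $T\subseteq V$ is a \emph{canonical set} of $g\colon 2^V\to\mathbb{R}$ if $g\circ\sigma_T$ is submodular. We first describe these sets using condition (b). For completeness, we then recover the Boolean description and the linear-time algorithm of \cite{NYKY}. Nothing in this section is needed for Theorem~\ref{thm:main}.

\subsection{A characterization by minimizers}

\begin{theorem}\label{thm:min}
Let $g$ be an SD-transformation of a submodular function. Then $T$ is a canonical set of $g$ if and only if $T$ minimizes $g(X)+g(\comp{X})$ over $X\subseteq V$. In particular, the complement of a canonical set is canonical.
\end{theorem}

\begin{proof}
Write $g=f\circ\sigma_S$ with $f$ submodular, and put $R=S\sd T$. Then $g\circ\sigma_T=f\circ\sigma_R$, and
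\[
 g(T)+g(\comp{T})=f(R)+f(\comp{R})=f(V)+f(\emptyset)+\Phi_f(R,\comp{R}).
\]
The last term is nonnegative and vanishes at $T=S$. By Theorem~\ref{thm:main}, it vanishes exactly when $T$ is canonical.
\end{proof}

\subsection{A characterization by signs}

The next two results concern the signs of individual slacks. For them we use the sign rule behind \cite[Lemma 3.1]{NYKY}, written as one identity. Let $g$ be any set function and let $h=g\circ\sigma_T$. For a 2-face $(Z,e)$, put $Z'=Z\sd(T\setminus e)$. Then
\begin{equation}\label{eq:sign}
 \face_h(Z',e)=(-1)^{|T\cap e|}\,\face_g(Z,e).
\end{equation}
Indeed, $\face_g(Z,e)=-\sum_{W\subseteq e}(-1)^{|W|}g(Z\cup W)$. With $W'=W\sd(T\cap e)$ we have $g(Z\cup W)=h(Z'\cup W')$ and $|W'|\equiv|W|+|T\cap e|\pmod 2$. Reindexing the sum by $W'$ gives \eqref{eq:sign}.

Let $\mathbf{b}_g$ be the $0$-$1$ vector, indexed by 2-faces, whose entry at $p$ is $1$ exactly when $\face_g(p)<0$.

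\begin{theorem}[{\cite[Theorems 4.1 and 4.5]{NYKY}}]
For any $g\colon2^V\to\mathbb{R}$, a set $T$ is canonical if and only if $M_g\bchi_T\equiv\mathbf{b}_g\pmod2$.
\end{theorem}

\begin{proof}
The congruence in row $(Z,e)$ says that the right side of \eqref{eq:sign} is nonnegative. For fixed $e$, the map $Z\mapsto Z'$ permutes the subsets of $V\setminus e$. So the system says that all slacks of $h=g\circ\sigma_T$ are nonnegative. This is necessary for $h$ to be submodular. It is also sufficient: Lemma~\ref{lem:key}, applied to $W\mapsto h(W\cup(X\cap Y))$ with $A=X\setminus Y$ and $B=Y\setminus X$, writes $\Phi_h(X,Y)$ as a sum of slacks of $h$.
\end{proof}

\subsection{The strictly submodular case}

\begin{theorem}[{\cite[Theorem 4.2]{NYKY}}]
If $g$ is an SD-transformation of a strictly submodular function, then a canonical set of $g$ can be found with $2|V|$ oracle calls and $\mathrm{O}(|V|)$ further operations.
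\end{theorem}

\begin{proof}
We may assume $V\neq\emptyset$. Fix $u\in V$ and output
\[
 T=\bigl\{v\in V\setminus\{u\}\bigm| g(\{u\})+g(\{v\})<g(\{u,v\})+g(\emptyset)\bigr\}.
\]
This uses $2|V|$ values of $g$. Let $S$ be such that $g\circ\sigma_S$ is strictly submodular. All slacks of $g\circ\sigma_S$ are positive, so \eqref{eq:sign} shows that $\face_g(\emptyset,\{u,v\})<0$ if and only if $|S\cap\{u,v\}|=1$. Hence $T$ is whichever of $S$ and $\comp{S}$ does not contain $u$. Both are canonical by Theorem~\ref{thm:min}.
\end{proof}

\section{Concluding Remark}\label{sec:concl}

When $f$ is submodular, the submodular inequality of $f\circ\sigma_S$ at the single pair $(S,\comp{S})$ implies all the others. This is why the characterization has a short proof and why a given $S$ is easy to test. Finding a canonical set still takes exponentially many oracle calls in general \cite[Proposition 4.3]{NYKY}, and Nakashima et al.\ ask for further classes in which it can be done efficiently. By Theorem~\ref{thm:min}, these are exactly the classes of SD-transformations of submodular functions for which a minimizer of $g(X)+g(\comp{X})$ can be found efficiently.

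\end{document}
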